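\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\XS}{\mathbb{X}_{\textup{S}}}

\title{\bf Sample Complexity of Sparse Quantum State Tomography under Noisy Observations: An Abrupt Transition in the Number of Jointly Measured Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint measurements reduce the sample complexity of quantum state tomography (QST). For general and low-rank states the gain is gradual: measuring $t$ copies at a time saves a factor $\sqrt t$ until the optimal rate is reached. We show that sparse states behave differently. Consider $D$-dimensional density matrices with at most $s\le D$ nonzero entries, at unknown positions in a known basis. Each copy undergoes depolarizing noise of known, fixed strength below one. Measurements are adaptive and act on at most $t$ copies, and only classical information is kept between them. For any fixed, sufficiently small trace-norm error, we prove that the optimal number of copies is $s^{2+o(1)}/\sqrt t$ whenever $t=o(s\log s)$, and is $\Theta(s\log s)$ once $t$ exceeds a constant multiple of $s\log s$. The sample complexity therefore falls abruptly from about $s^{3/2}$ to about $s$, and an optimal protocol must measure a constant fraction of its copies at once. We also give bounds for $D<s\le D^2$ and for vanishing error. The lower bound rests on a new inequality limiting how much any $t$-copy measurement can reveal about the position of one coherence. It shows in addition that an upper bound which we prove for every structured class, in terms of rank, covering number and $t$, is nearly optimal over a wide range of these parameters. We do not claim that the measurements are computationally efficient.
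\end{abstract}

\section{Introduction}

QST is the task of reconstructing an unknown density matrix from measurements on its copies. For states of rank $r$ in dimension $D$, trace-norm error $\eps$ costs $\Theta(Dr/\eps^2)$ copies when all copies may be measured together, and a factor $r$ more when they are measured one by one \cite{haah,ow,chlls,nz}. Since joint measurements are hard to implement, Chen, Li and Liu \cite{cll} studied measurements on at most $t$ copies. After the upper bounds of \cite{psw,pstw}, matching lower bounds were proved by Keskin, Luo, Majid and Radzihovsky \cite{klmr} for general states and by Nayak and Zhou \cite{nz} for every rank. The answer,
\begin{equation}\label{eq:lowrank}
\Theta\Big(\frac{Dr}{\eps^2}\Big(1+\frac r{\sqrt t}\Big)\Big),
\end{equation}
varies smoothly with $t$.

Low rank is only one of the structures used in QST. Qin \cite{qin} gave a unified analysis of sparse, low-rank and tensor-network states under depolarizing noise. It bounds the single-copy sample complexity by the product of the rank, the log-covering number of the class, and a noise factor. That work singles out matrices with few nonzero entries as an understudied class, and it leaves necessary conditions open. Other recent work on sparsity answers different questions. Sen \cite{sen} gives rates in terms of the rank and the number of basis vectors in the support, both of which can be as large as the number of nonzero entries. Lee, Jiang and Sharma \cite{ljs} use single-qubit measurements to learn states that are sparse in an unknown product basis.

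For a matrix with $s$ nonzero entries, embedding a dense $\sqrt s\times\sqrt s$ block in \eqref{eq:lowrank} gives a single-copy lower bound of order $s^{3/2}/\eps^2$. This ignores the cost of finding the entries. That cost comes from a choice among many separated alternatives, which the Fisher-information arguments behind \eqref{eq:lowrank} do not address.

\begin{center}
\fbox{\parbox{0.93\textwidth}{\centering {\bf Question}: How many noisy copies are necessary and sufficient to learn a sparse quantum state when $t$ copies can be measured together?}}
\end{center}

We answer this question up to subpolynomial factors, outside a window of constant multiplicative width in $t$. For $s\le D$, fixed known noise and fixed small error, the optimal number of copies is
\begin{equation}\label{eq:headline}
N_t=\begin{cases}s^{2+o(1)}/\sqrt t,& t=o(s\log s),\\[2pt] \Theta(s\log s),& t\ge Cs\log s.\end{cases}
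\end{equation}
The first branch alone would reach $s$ only at $t\approx s^2$. Instead, the sample complexity drops by a factor of about $\sqrt s$ at $t\asymp s\log s$.

The main contribution is the lower bound (Theorem~\ref{thm:lower}). It covers all adaptive protocols on blocks of $t$ copies, up to the threshold itself. In that range the dependence of the $t$-copy state on an entry cannot be linearized. We control it to all orders by a partial transposition, a moment computation and complex interpolation.

The upper bounds are built mostly from known tools. Theorem~\ref{thm:general} extends the rank-times-covering-number bound of \cite{qin} to $t$-copy measurements, for every structured class. It uses a Gaussian form of the measurement of \cite{pstw}, for which we compute an exponential moment exactly. Theorem~\ref{thm:upper} obtains the second branch of \eqref{eq:headline} from the pretty good measurement. General shadow tomography \cite{copw} would give that branch with extra logarithmic and $1/\eps$ factors.

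Abrupt dependence on the number of jointly measured copies is known for other tasks, notably distinguishing coset states for graph isomorphism \cite{hmrrs} and estimating Pauli observables \cite{cchl}. Here it occurs in full tomography of a standard structured class, and we determine the rate on both sides.

\subsection{Notation}

The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|$. Logarithms are natural, and $[K]=\{1,\dots,K\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $c,C$ denote positive constants that are universal unless stated otherwise. We write $X_{ij}=\ket i\bra j+\ket j\bra i$ for $i\ne j$, and $\chi^2(P\|Q)=\E_Q(dP/dQ-1)^2$.

\section{Quantum System Characterization}

\subsection{Quantum States under Depolarizing Noise}

The target is a density matrix $\rho$ on $\C^D$. For $n$ qudits, $D=d^n$. The learner receives copies of
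\begin{equation}\label{eq:noise}
\sigma=\eta\rho+(1-\eta)\frac ID,
\end{equation}
where $\eta\in(0,1]$ is known. In \cite{qin}, preparation is depolarized with strength $\lambda$, and each element $A_k$ of a $K$-outcome POVM is replaced by $(1-a)A_k+aI/K$. For single-copy POVMs whose elements have equal traces, this produces the statistics of \eqref{eq:noise} with $\eta=(1-\lambda)(1-a)$. For joint measurements we let the same channel act independently on every copy.

\subsection{Quantum Measurements on Blocks of Copies}

\begin{defi}
A \emph{$t$-copy protocol} works in rounds. Each round applies an arbitrary POVM to at most $t$ fresh copies of $\sigma$. The POVM and the number of copies may depend on earlier outcomes and on private randomness. Only classical information is kept between rounds. The \emph{sample complexity} $N_t(\mathbb X,\eps)$ of a class $\mathbb X$ is the least $N$ for which some $t$-copy protocol always uses at most $N$ copies and, for every $\rho\in\mathbb X$, returns a matrix $\hat\rho$ with $\|\hat\rho-\rho\|_1\le\eps$ with probability at least $2/3$.
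\end{defi}

\section{Structured Quantum States}

\paragraph*{General structured classes} As in \cite{qin}, we describe a class by a rank and a covering number. We say that $\mathbb X$ has \emph{parameters $(r,H)$ at accuracy $\eps$}, where $H\ge1$, if there is a list of at most $e^H$ states of rank at most $r$ such that every member of $\mathbb X$ is within $\eps/8$ of the list in trace norm.

\paragraph*{Sparse states} For $2\le s\le D^2$, let
\[
\XS=\{\rho\in\C^{D\times D}:\ \rho\succeq0,\ \tr\rho=1,\ \|\rho\|_0\le s\},
\]
where $\|\rho\|_0$ counts the nonzero entries in the computational basis. Throughout,
\[
m=\min\{s,D\},\qquad L=\log\frac m{\eta\eps}.
\]
Note that $m\le s\le m^2$. A state in $\XS$ has at most $m$ nonzero diagonal entries, so its rank is at most $m$.

\section{Theoretical Guarantees for Structured Quantum State Tomography}

\subsection{Characterization of Measurement Quality}

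Two lemmas describe what one measurement on $t$ copies can do. The first gives a measurement that does not depend on the class.

\begin{lemma}[An exact exponential moment]\label{lem:mgf}
For every $t$ there is a POVM on $(\C^D)^{\otimes t}$ whose outcome is a positive integer $\ell$ and a $D\times D$ matrix $W\succeq0$, with the following properties. On input $\sigma^{\otimes t}$, for any state $\sigma$, we have $\E\,\ell\le6\sqrt t$, and every Hermitian $O$ with $\|O\|<1$ satisfies
\begin{equation}\label{eq:mgf}
\E\big[e^{\tr(OW)}\det(I-O)^{\ell}\big]=\big(\tr[\sigma(I-O)^{-1}]\big)^t.
\end{equation}
\end{lemma}

The second limits every measurement. It is the central estimate of the paper.

\begin{lemma}[Information about one row]\label{lem:row}
For every $\gamma\in(0,1)$ there are $\delta_\gamma,C_\gamma>0$ such that the following holds. Let $b\ge3$, $1\le t\le b^2$ and $0<\theta\le1$. Fix any POVM on $(\C^b)^{\otimes t}$. Let $P_0$ and $P_{ij}$ be its outcome distributions on $t$ copies of $I/b$ and of $(I+\theta X_{ij})/b$, respectively. Then, for every $i$,
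\begin{equation}\label{eq:row}
\sum_{j\ne i}\chi^2(P_{ij}\|P_0)\le\frac{t\theta^2}b\,\Psi,
\end{equation}
where one may take
\[
\Psi=\begin{cases}
4,&\text{if } t=1,\\
C_\gamma b^\gamma\sqrt t,&\text{if } t\theta^2/b\le\delta_\gamma\log b,\\
C\sqrt t\log^4b,&\text{if } t\theta^2/b\le1/\log b\text{ and }\theta\le1/(4\log b).
\end{cases}
\]
\end{lemma}

The proofs are in Appendices~\ref{app:mgf} and~\ref{app:row}. A measurement tailored to one pair $(i,j)$ achieves a divergence of order at least $t\theta^2/b$. Lemma~\ref{lem:row} says that a whole row shares the information of only about $\sqrt t$ such measurements. This remains true until $t\theta^2/b$ is of order $\log b$, which is where one block suffices to test one entry with error probability polynomially small in $b$.

\subsection{Sample Complexity}

\paragraph*{Sufficient conditions} We begin with arbitrary structured classes.

\begin{theorem}\label{thm:general}
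Let $0<\eps\le1$, and suppose that $\mathbb X$ has parameters $(r,H)$ at accuracy $\eps$. Then, for every $t$,
\begin{equation}\label{eq:general}
N_t(\mathbb X,\eps)\lesssim\frac H{\eta^2\eps^2}\Big(1+\frac r{\sqrt t}\Big)+t.
\end{equation}
The protocol repeats the measurement of Lemma~\ref{lem:mgf} and succeeds with probability at least $0.98$.
\end{theorem}

The proof is in Appendix~\ref{app:general}. Sparse states obey this bound with $r=m$ and $H\asymp sL$. They obey a much better one when the blocks are large.

\begin{theorem}\label{thm:upper}
Let $2\le s\le D^2$ and $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] For every $t$, $\displaystyle N_t(\XS,\eps)\lesssim\frac{sL}{\eta^2\eps^2}\Big(1+\frac m{\sqrt t}\Big)$.
\item[(b)] There is a constant $C$ such that $t\ge CsL/(\eta\eps)^2$ implies $N_t(\XS,\eps)\le CsL/(\eta\eps)^2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}.

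\paragraph*{Necessary conditions} The next theorem is our main result.

\begin{theorem}\label{thm:lower}
There are constants $s_0,\eps_0>0$ such that the following holds for $s_0\le s\le D^2$, $0<\eps\le\eps_0$ and every $\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] For every $t$, $N_t(\XS,\eps)\gtrsim s\log(em^2/s)/\eps^2$.
\item[(b)] $N_1(\XS,\eps)\gtrsim sm/\eps^2$.
\item[(c)] For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that
\begin{equation}\label{eq:lower}
t\le c_\gamma\frac{s\log m}{\eps^2}\qquad\Longrightarrow\qquad N_t(\XS,\eps)\ge c_\gamma m^{-\gamma}\,\frac{sm}{\eps^2\sqrt t}.
\end{equation}
If $\eps\le c/\log m$ and $t\le cs/(\eps^2\log m)$, the bound holds with $c/\log^4m$ in place of $c_\gamma m^{-\gamma}$.
\end{enumerate}
If $s\ge12D$, then $\eps$ may be replaced by $\eta\eps$ in these lower bounds and in the conditions of \textup{(c)}.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Setting $m=s$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}, and letting $\gamma$ be arbitrarily small, gives the transition.

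\begin{corollary}\label{cor}
Fix $\eta\in(0,1]$ and $\eps\in(0,\eps_0]$, and let $s\to\infty$ with $D\ge s$. Then $N_t(\XS,\eps)$ satisfies \eqref{eq:headline}, with constants depending only on $\eta$ and $\eps$.
\end{corollary}

We note three consequences.
\begin{itemize}
\item \emph{The location and size of the transition.} Fix $\eta$ and $\beta>0$, and suppose that $m\eps/\sqrt s\ge m^\beta$, with $m$ large and $\eps\le\eps_0$. Up to constants depending on $\eta$ and $\beta$, the unrestricted sample complexity is $N_\star=s\log m/\eps^2$. When $t$ is a small constant multiple of $N_\star$, \eqref{eq:lower} exceeds $N_\star$ by the factor $m\eps/\sqrt s$, up to $m^\gamma$ and logarithms. So blocks of order $N_\star$ copies are necessary and sufficient for the optimal rate. In \eqref{eq:lowrank}, by contrast, $t=r^2$ suffices at every accuracy.

\item \emph{The product of rank and covering number.} For large $r$ and $r\le s\le r^2$, sparse states in dimension $r$ have parameters $(r,O(s\log(r/\eps)))$. Hence, for fixed $\eta$ and $t\le s/\eps^2$, the bound \eqref{eq:general} cannot be improved for these parameters by more than a factor of order $r^\gamma\log(r/\eps)$. At $t=1$ the gap is only logarithmic. In particular, adaptivity cannot remove the rank factor from the bound of \cite{qin}.

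\item \emph{The noise factor.} For $s\ge12D$, the factor $\eta^{-2}=(1-\lambda)^{-2}(1-a)^{-2}$ is necessary on both sides of the transition. The noise also moves the threshold by this factor.
\end{itemize}

\section{Conclusion}

For $s\le D$, fixed known depolarizing noise and fixed small error, joint measurements improve sparse QST by only $s^{o(1)}\sqrt t$ until the block size is comparable to the whole optimal sample. The remaining polynomial factor is then gained at once.

Several questions remain. We have not determined the behavior inside the window $t\asymp s\log m/\eps^2$, or removed the subpolynomial gap below it. The measurement in Theorem~\ref{thm:upper}(b) comes from a minimax argument, and we do not know an efficient circuit for it. Protocols that keep a bounded quantum memory between rounds are not covered by \eqref{eq:lower}.

\appendix

\section{Proof of Lemma~\ref{lem:mgf}}\label{app:mgf}

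Let $\Pi_\nu$ be the projectors onto the Schur--Weyl blocks of $(\C^D)^{\otimes t}$, indexed by Young diagrams $\nu$ with $\ell(\nu)\le D$ rows. Let $Z$ be a $D\times\ell$ matrix of independent standard complex Gaussians, with law $\mathcal G_\ell$, and put $T_\ell=\E(ZZ^\dagger)^{\otimes t}$.

The operator $T_\ell$ commutes with all permutations of the copies and all unitaries $U^{\otimes t}$, so it is a scalar on each block. Let $c_\nu$ be the scalar of $T_{\ell(\nu)}$ on block $\nu$. It is positive, because the Schur polynomial $s_\nu$ is positive on positive semidefinite matrices of rank $\ell(\nu)$. Therefore
\[
c_\nu^{-1}\,\Pi_\nu(ZZ^\dagger)^{\otimes t}\,\mathcal G_{\ell(\nu)}(dZ)
\]
is a POVM with outcomes $(\nu,Z)$. We report $\ell=\ell(\nu)$ and $W=ZZ^\dagger$. The idea of matching the auxiliary dimension to the number of rows is from \cite{pstw}.

Put $\Sigma=(I-O)^{-1}$. The measure $e^{\tr(OZZ^\dagger)}\det(I-O)^\ell\,\mathcal G_\ell(dZ)$ is the law of $\Sigma^{1/2}Z$. So the left side of \eqref{eq:mgf} equals
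\[
\sum_\nu c_\nu^{-1}\tr\big[\sigma^{\otimes t}\Pi_\nu(\Sigma^{1/2})^{\otimes t}T_{\ell(\nu)}(\Sigma^{1/2})^{\otimes t}\big]
=\sum_\nu\tr[\sigma^{\otimes t}\Pi_\nu\Sigma^{\otimes t}]=(\tr\sigma\Sigma)^t.
\]

By the RSK correspondence (see \cite{ow}), $\ell$ has the law of the length of the longest strictly decreasing subsequence of a word with $t$ i.i.d.\ letters. Hence $\Pr(\ell\ge k)\le\binom tk/k!\le(e^2t/k^2)^k$, which is at most $4^{-k}$ for $k\ge2e\sqrt t$. Summing over $k$ gives $\E\,\ell\le2e\sqrt t+1/3\le6\sqrt t$. \qed

\section{Proof of Lemma~\ref{lem:row}}\label{app:row}

Relabel the basis so that $i=0$, and call the other indices $j\in[b-1]$ \emph{letters}. Put $\mu=t/b$, let $\tau=b^{-t}\tr$ be the normalized trace on $(\C^b)^{\otimes t}$, and for $z\in\C$ define $g_j(z)=I+zX_{0j}$.

Write the POVM as $b^t\omega_yP_0(dy)$ with density matrices $\omega_y$. Then $dP_{0j}/dP_0=\tr[\omega_yg_j(\theta)^{\otimes t}]$. Draw $y\sim P_0$, and then a unit eigenvector $w$ of $\omega_y$ with probability equal to its eigenvalue. Thus $\E\bra wB\ket w=\tau(B)$ for every operator $B$. Define
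\[
x_j(z)=\bra wg_j(z)^{\otimes t}\ket w-1,\qquad
\Phi(u)=\max_{|z|=u}\frac1{\mu u^2}\,\E\sum_j|x_j(z)|^2.
\]
By Jensen's inequality, the left side of \eqref{eq:row} is at most $\mu\theta^2\Phi(\theta)$. It remains to bound $\Phi(\theta)$.

For $t=1$ we have $\sum_j|x_j(z)|^2\le4|z|^2|w_0|^2$ and $\E|w_0|^2=\mu$, so $\Phi\le4$. For general $t$ we bound $\Phi$ on a large circle and on a small circle, and interpolate.

\paragraph*{Step 1: a crude bound for every radius.} Let $G=g_j(z)^{\otimes t}$. Since $\tau(G)=1$,
\[
\E|x_j(z)|^2\le\tau\big((G-I)^\dagger(G-I)\big)=(1+2|z|^2/b)^t-1\le2\mu|z|^2e^{2\mu|z|^2}.
\]
Hence, for every $R>0$,
\begin{equation}\label{eq:outer}
\Phi(R)\le2b\,e^{2\mu R^2}.
\end{equation}

\paragraph*{Step 2: reduction to a moment of one operator.} Fix an even integer $h\ge2$ and $0<u\le1/h$. Steps 2 and 3 prove
\begin{equation}\label{eq:inner}
\Phi(u)\le60h^4\,b^{2/h}\,e^{31h\mu u^2}\sqrt t.
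\end{equation}
For a position $p\in[t]$, write $A_p\otimes B^{\otimes\bar p}$ for the operator that acts as $A$ on copy $p$ and as $B$ on every other copy. Set
\[
y_j(z)=\sum_{p=1}^t\bra w\,(\ket0\bra j)_p\otimes g_j(z)^{\otimes\bar p}\,\ket w.
\]
Then $x_j(0)=0$ and $x_j'(z)=y_j(z)+\overline{y_j(\bar z)}$. Integrating along a radius and using Minkowski's inequality,
\begin{equation}\label{eq:deriv}
\Phi(u)\le\frac4\mu\,\sup_{|z|\le u}\E\sum_j|y_j(z)|^2.
\end{equation}

Fix $|z|\le u$ and drop it from the notation. Define
\[
\mathcal N=\sum_p(\ket0\bra0)_p,\qquad
K_{jj'}=\sum_p(\ket{j'}\bra j)_p\otimes(g_{j'}^\dagger g_j)^{\otimes\bar p},\qquad
\mathcal K=\sum_{j,j'}\ket j\bra{j'}\otimes K_{jj'}.
\]
Since $K_{jj'}^\dagger=K_{j'j}$, the operator $\mathcal K$ on $\C^{b-1}\otimes(\C^b)^{\otimes t}$ is Hermitian. For a unit vector $c\in\C^{b-1}$, Cauchy--Schwarz gives
\begin{align*}
\Big|\sum_jc_jy_j\Big|^2
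&\le\Big(\sum_p\|\bra0_pw\|^2\Big)\sum_p\Big\|\sum_jc_j\big(\bra j_p\otimes g_j^{\otimes\bar p}\big)w\Big\|^2\\
&=\bra w\mathcal N\ket w\sum_{j,j'}c_j\bar c_{j'}\bra wK_{jj'}\ket w
=\bra w\mathcal N\ket w\,\bra{\bar c\otimes w}\mathcal K\ket{\bar c\otimes w}.
\end{align*}
The conjugate vector $\bar c$ appears because $\mathcal K$ is the partial transpose of the natural Gram operator. This choice is what makes its moments small.

Let $\tr_1$ be the partial trace over $\C^{b-1}$. By Jensen's inequality and $\mathcal K^h\succeq0$,
\[
\bra{\bar c\otimes w}\mathcal K\ket{\bar c\otimes w}^h\le\bra{\bar c\otimes w}\mathcal K^h\ket{\bar c\otimes w}\le\bra w\tr_1\mathcal K^h\ket w.
\]
Maximizing over $c$ yields $\sum_j|y_j|^2\le\bra w\mathcal N\ket w\,\bra w\tr_1\mathcal K^h\ket w^{1/h}$.

The variable $\bra w\mathcal N\ket w$ lies in $[0,t]$ and has mean $\mu$. Its $L^{h/(h-1)}$ norm is therefore at most $t^{1/h}\mu^{1-1/h}=\mu b^{1/h}$. H\"older's inequality gives
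\begin{equation}\label{eq:holder}
\E\sum_j|y_j|^2\le\mu\,b^{1/h}\mathcal M^{1/h},\qquad\mathcal M:=\tau(\tr_1\mathcal K^h).
\end{equation}

\paragraph*{Step 3: the moment.} At $z=0$, $\mathcal K$ is a compression of a sum of $t$ transpositions sharing one register, whose moments are classical \cite{biane}. We show that the factors $g_j$ do not spoil the scale $\sqrt t$.

Put $j_{h+1}=j_1$. Expanding $K_{j_1j_2}\cdots K_{j_hj_{h+1}}$ gives
\begin{equation}\label{eq:expand}
\mathcal M=\sum_{j_1,\dots,j_h}\ \sum_{p_1,\dots,p_h}\ \prod_{a=1}^t\frac{\tr(Y_1^a\cdots Y_h^a)}b,\qquad
Y_l^a=\begin{cases}\ket{j_{l+1}}\bra{j_l},&p_l=a,\\ g_{j_{l+1}}^\dagger g_{j_l},&p_l\ne a.\end{cases}
\end{equation}
We say that step $l\in[h]$ \emph{visits} position $p_l$, and that it is a \emph{loop} if $j_l=j_{l+1}$.

\emph{The size of each trace.} Each product $Y_1^a\cdots Y_h^a$ contains at most $2h$ factors $g_j$ or $g_j^\dagger$. We use $(1+u)^{2h}\le e^2$ and $\sum_{k\ge2}\binom{2h}ku^k\le15h^2u^2$.
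\begin{itemize}
\item Suppose $a$ is never visited. Expand the product in powers of $z$ and $\bar z$. The first-order terms are traceless, and every nonempty product of matrices $X_{0j}$ has rank at most two and norm at most one. So the trace has modulus at most $b+30h^2u^2$. Together, these positions contribute at most $e^{30h^2\mu u^2}$ to the product in \eqref{eq:expand}.
\item Suppose $a$ is visited. The product has rank at most one, so its trace has modulus at most $e^2\le15h^2$.
\item Suppose $a$ is visited exactly once, by a step $l$ that is not a loop. The trace is the $(j_l,j_{l+1})$ entry of a product of factors $g_j,g_j^\dagger$. The two letters are distinct and differ from $0$, so the terms of order zero and one vanish. The modulus is at most $15h^2u^2$.
\end{itemize}

\emph{Which terms vanish.} Call step $l$ \emph{closing} if $j_l\notin\{j_{l+1},\dots,j_{h+1}\}$, and \emph{opening} if $j_{l+1}\notin\{j_1,\dots,j_l\}$. If $v$ distinct letters occur, there are exactly $v-1$ steps of each kind, one for each letter other than $j_1$. A loop is of neither kind.

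Consider a nonzero term of \eqref{eq:expand}, a step $l$, and $a=p_l$. Suppose $l$ is closing. For $l'>l$, the row vector $\bra{j_l}Y_{l'}^a$ equals $\bra{j_l}$ if $p_{l'}\ne a$, and equals $0$ otherwise. So $l$ is the last visit to $a$, and $\bra{j_l}Y_{l+1}^a\cdots Y_h^a=\bra{j_l}$. In the same way, if $l$ is opening, then it is the first visit to $a$, and $Y_1^a\cdots Y_{l-1}^a\ket{j_{l+1}}=\ket{j_{l+1}}$. If $l$ were both, the trace at $a$ would be $\langle j_l|j_{l+1}\rangle=0$.

Let $v_0$ be the number of loops and $n$ the number of visited positions. We have shown that every nonzero term satisfies
\begin{equation}\label{eq:count}
2(v-1)+v_0\le h,\qquad n\ge v-1.
\end{equation}
The second inequality holds because distinct closing steps are last visits to distinct positions.

\emph{Summation.} Group the terms by the two partitions of $[h]$ that record which letters coincide and which positions coincide. There are at most $h^{2h}$ groups, and a group has at most $b^vt^n$ terms. Let $n_1$ be the number of positions visited exactly once, by a non-loop. A group contributes at most
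\[
(15h^2)^h\,e^{30h^2\mu u^2}\,b\,\Gamma,\qquad\Gamma:=b^{v-1}\mu^nu^{2n_1}.
\]
We bound $\Gamma$ for groups that satisfy \eqref{eq:count}. If $\mu\le1$, then $\Gamma\le(b\mu)^{v-1}\le t^{h/2}$.

If $\mu>1$, recall that $\mu\le b$. Each of the other $n-n_1$ visited positions is visited either by a loop or at least twice, so $n-n_1\le(h+v_0)/2$. Therefore
\[
\Gamma\le b^{(h-v_0)/2}\mu^{(h+v_0)/2}(\mu u^2)^{n_1}
=t^{h/2}(\mu/b)^{v_0/2}(\mu u^2)^{n_1}\le t^{h/2}e^{h\mu u^2}.
\]
In both cases, $\mathcal M^{1/h}\le15h^4b^{1/h}e^{31h\mu u^2}\sqrt t$. With \eqref{eq:deriv} and \eqref{eq:holder}, this proves \eqref{eq:inner}.

\paragraph*{Step 4: interpolation.} The third value of $\Psi$ follows from \eqref{eq:inner} with $u=\theta$ and $h=2\lceil\log b\rceil\le4\log b$.

For the second, choose an even $h\ge6/\gamma$. Then choose $\delta=\delta_\gamma\in(0,1)$ so small that $31h\delta\le\gamma/3$ and $2\log h/\log(1/\delta)\le\gamma/9$. Suppose $\mu\theta^2\le\delta\log b$, and put $u=\min\{\theta,1/h\}$. By \eqref{eq:inner},
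\[
\Phi(u)\le B:=60h^4b^{2\gamma/3}\sqrt t.
\]
If $u=\theta$ we are done. Otherwise put $R=\theta/\sqrt\delta$, so that $u<\theta<R$. By \eqref{eq:outer}, $\Phi(R)\le2b^3$.

The function $z\mapsto(x_j(z)/z)_j$ is a polynomial with values in the Hilbert space of square-integrable random vectors. Hadamard's three-circle theorem gives
\[
\Phi(\theta)\le\Phi(u)^{1-\xi}\Phi(R)^\xi,\qquad
\xi=\frac{\log(\theta/u)}{\log(R/u)}\le\frac{2\log h}{\log(1/\delta)}\le\frac\gamma9.
\]
Since $B\ge1$, we get $\Phi(\theta)\le B(2b^3)^{\gamma/9}\le120h^4b^\gamma\sqrt t$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $\rho_1,\dots,\rho_M$ be the list, with $M\le e^H$. Let $O_{ab}$ project onto the positive eigenspace of $\rho_a-\rho_b$. It has rank at most $r$, and $\tr O_{ab}(\rho_a-\rho_b)=\frac12\|\rho_a-\rho_b\|_1$.

Let $O$ be one of these projectors and let $|z|\le1/2$ be real. Then $(I-zO)^{-1}=I+\frac z{1-z}O$. Apply \eqref{eq:mgf} to $zO$, and use $z+\log(1-z)\ge-z^2$ and $z/(1-z)\le z+2z^2$. This gives
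\[
\E\exp\Big(z\big[\tr O(W-\ell I)-t\tr O\sigma\big]-z^2(r\ell+2t)\Big)\le1.
\]
Measure $N/t$ independent blocks, and put $\hat\sigma=N^{-1}\sum_k(W_k-\ell_kI)$. With probability at least $0.99$, $\sum_k\ell_k\le600N/\sqrt t$.

Set $V=2+600r/\sqrt t$ and $z=\eta\eps/(16V)$. Apply Markov's inequality to the product of the exponentials over all blocks, for both signs of $z$ and all pairs $(a,b)$. With probability at least $0.98$,
\[
\max_{a,b}|\tr O_{ab}(\hat\sigma-\sigma)|\le zV+\frac{\log(200M^2)}{zN}.
\]
The right side is at most $\eta\eps/8$ for a multiple $N$ of $t$ that obeys \eqref{eq:general}. Then $\tilde\rho=(\hat\sigma-(1-\eta)I/D)/\eta$ satisfies $|\tr O_{ab}(\tilde\rho-\rho)|\le\eps/8$ for all $a,b$.

We finish with the standard minimum-distance rule \cite{yatracos}: return the $\rho_k$ that minimizes $\max_{a,b}|\tr O_{ab}(\rho_k-\tilde\rho)|$. Some $\rho_l$ has $\|\rho_l-\rho\|_1\le\eps/8$, and its objective is at most $3\eps/16$. Hence $\frac12\|\rho_k-\rho_l\|_1\le3\eps/8$, and $\|\rho_k-\rho\|_1\le7\eps/8$. \qed

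\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph*{Reducing the dimension.} If $D\le s$, put $U=[D]$. Otherwise measure $N_0=\lceil Cs/(\eta\eps^2)\rceil$ copies in the computational basis, and let $U$ be the set of outcomes seen. The missing mass $\sum_{i\notin U}\rho_{ii}$ has mean at most $\sum_i\rho_{ii}e^{-\eta\rho_{ii}N_0}\le s/(\eta N_0)$. So it is at most $(\eps/64)^2$ with probability at least $0.99$.

Let $P$ project onto the indices in $U$. By the gentle measurement inequality, $\|\rho-P\rho P\|_1\le\eps/32$. The normalization of $P\rho P$ is then within $\eps/16$ of $\rho$. In both cases $\log|U|\lesssim L$.

\paragraph*{Part (a), given part (b).} There are at most $(|U|^2+1)^s$ supports of size at most $s$ in $U\times U$. The Hermitian matrices with a given support form a real space of dimension at most $s$. By the volume bound, the states of $\XS$ supported on $U$ have an $\eps/16$-net in trace norm, consisting of such states, of size $e^{O(sL)}$. The target is within $\eps/8$ of this net. Theorem~\ref{thm:general} with $r=m$ now proves (a) for $t\le CsL/(\eta\eps)^2$. For larger $t$, (a) follows from (b).

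\paragraph*{Combining incompatible estimators.} For (b) we use the fact that the pretty good measurement is within a factor two of optimal for squared loss \cite{mlw}. Related ideas are used for shadow tomography in \cite{jhl,gpstw}. We include the proof.

\begin{lemma}\label{lem:merge}
Let $(\omega_x)$ be a family of states on a finite-dimensional space, and let $f=(f_1,\dots,f_J)$ be a bounded real vector function of $x$. Suppose that for each $k$ some measurement of $\omega_x$ estimates $f_k(x)$ with mean squared error $R_k(x)$, and that $\sum_kR_k(x)\le R$ for all $x$, where $R>0$. Then a single measurement of $\omega_x$ gives $\hat f$ with $\E\|\hat f-f(x)\|_2^2\le3R$ for all $x$.
\end{lemma}

\begin{proof}
Fix a finitely supported prior $\pi$. Put $S=\sum_x\pi_x\omega_x$ and $F_k=\sum_x\pi_xf_k(x)\omega_x$, and take inverses on the support of $S$. Measure $\{\pi_yS^{-1/2}\omega_yS^{-1/2}\}_y$. The joint law of $(x,y)$ is symmetric, so
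\[
\E(f_k(x)-f_k(y))^2=2\big(\E f_k^2-\|S^{-1/4}F_kS^{-1/4}\|_F^2\big).
\]
Let $A$ be the first-moment operator of the given estimator of $f_k$. Its second-moment operator dominates $A^2$, so
\[
\E_\pi R_k\ge\E f_k^2-2\tr(F_kA)+\tr(SA^2)\ge\E f_k^2-\|S^{-1/4}F_kS^{-1/4}\|_F^2.
\]
The last step uses $\tr(SA^2)\ge\|S^{1/4}AS^{1/4}\|_F^2$ and completes the square. Summing over $k$, the estimate $f(y)$ has Bayes risk at most $2R$.

Round it to a sufficiently fine finite net of the range of $f$, chosen independently of $\pi$. The Bayes risk is then at most $3R$. The POVMs with outcomes in this net form a compact convex set, and the risk is bilinear in the prior and the POVM. The minimax theorem completes the proof.
\end{proof}

\paragraph*{Part (b): weights.} Put $\delta=\eta\eps/1000$. Measure $O(sL/\delta^2)$ fresh copies in the computational basis. By Bernstein's inequality and a union bound, with probability at least $0.99$ the empirical frequencies satisfy
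\[
|\hat\sigma_{ii}-\sigma_{ii}|\le\delta\sqrt{\sigma_{ii}/s}+\delta^2/s\qquad\text{for all }i\in U.
\]
If $D\le s$, put $T=U$. Otherwise put
\[
T=\{i\in U:\ \hat\sigma_{ii}-(1-\eta)/D\ge\eta\eps/(20s)\}.
\]
In the second case $\sigma_{ii}\le\rho_{ii}+1/s$, so the error above is at most $\delta\rho_{ii}/2+3\delta/s$. Hence $T$ contains no index with $\rho_{ii}=0$, and it contains every $i\in U$ with $\rho_{ii}\ge\eps/(10s)$. In both cases $|T|\le m$, and $\sigma_{jj}\le2/m$ for $j\in U\setminus T$.

Set $q_i=2\hat\sigma_{ii}+2/m$ for $i\in T$, and $q_i=0$ otherwise. Then $\sum_iq_i\le4$, and $q_i\ge\sigma_{ii}$ on $T$. Let $\mathcal P$ be the set of $(i,j)\in U\times U$ with $i\in T$ or $j\in T$. On $\mathcal P$,
\begin{equation}\label{eq:weights}
q_i+q_j\ge2/m,\qquad\sigma_{ii}+\sigma_{jj}\le2(q_i+q_j).
\end{equation}
The block of $\rho$ on $U\setminus T$ is positive semidefinite with trace at most $\eps/10$. So setting all entries outside $\mathcal P$ to zero changes $\rho$ by at most $\eps/32+\eps/10$ in trace norm.

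Let $\Delta$ be Hermitian and supported on $\mathcal P$. Write $\Delta=QB+BQ$, where $Q=\operatorname{diag}(q)$ and $B_{ij}=\Delta_{ij}/(q_i+q_j)$ on $\mathcal P$. Then
\begin{equation}\label{eq:weighted}
\|\Delta\|_1^2\le4\|Q^{1/2}\|_F^2\|Q^{1/2}B\|_F^2\le8\sum_{(i,j)\in\mathcal P}\frac{|\Delta_{ij}|^2}{q_i+q_j}.
\end{equation}

\paragraph*{Part (b): estimation.} Regard $U,T,q$ as fixed. We apply Lemma~\ref{lem:merge} to the states $\sigma^{\otimes N}$, where $\rho$ ranges over the members of $\XS$ that satisfy \eqref{eq:weights}. Let $f$ list the real and imaginary parts of $\rho_{ij}/\sqrt{q_i+q_j}$ for $(i,j)\in\mathcal P$. It has at most $2|U|^2$ coordinates. Each is bounded by $\sqrt m$, and at most $2s$ are nonzero.

The real and imaginary parts of $\sigma_{ij}$ are expectations of observables of norm at most one supported on $\operatorname{span}\{\ket i,\ket j\}$. By \eqref{eq:noise} and \eqref{eq:weights}, one copy therefore gives an unbiased estimate of any chosen coordinate with variance at most $2/\eta^2$.

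Let $\kappa=c_1\eps/\sqrt s$, with $c_1$ a small constant, and let $N=\lceil CsL/(\eta\eps)^2\rceil$. If all $N$ copies are spent on one coordinate, the median of means has error at most $\kappa$, except with probability $\zeta\le e^{-cN\eta^2\kappa^2}$. Clip this estimate to $[-\sqrt m,\sqrt m]$, and replace it by zero if its modulus is at most $\kappa$. The resulting mean squared error is at most $4\kappa^2\,\mathbf1[f_k\ne0]+4m\zeta$. For large $C$,
\[
\sum_kR_k\le8s\kappa^2+8m|U|^2\zeta\le9c_1^2\eps^2.
\]
By Lemma~\ref{lem:merge} and Markov's inequality, one measurement on $N$ copies gives $\|\hat f-f\|_2^2\le\eps^2/32$ with probability at least $0.99$, if $c_1$ is small enough. Form the corresponding matrix on $\mathcal P$ and take its Hermitian part, which does not increase the weighted error. By \eqref{eq:weighted}, the total trace-norm error is at most $\eps/2+\eps/32+\eps/10<\eps$. \qed

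\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We hide a sparse random graph in the off-diagonal entries. Comparing two instances that differ in one entry follows the approach of Arias-Castro, Cand\`es and Davenport \cite{acd} to adaptive sensing.

We use the following case of a theorem of Le, Levina and Vershynin \cite[Theorem~1.1]{llv}. \emph{Let $G$ be an Erd\H os--R\'enyi graph on $b$ vertices with edge probability $p=k/b$, where $k\ge1$. With probability at least $1-1/b$, the following holds. If the edges incident to a set of at most $10b/k$ vertices are deleted, and the remaining graph has maximum degree $k'$, then its adjacency matrix $A$ satisfies $\|A-p(J-I)\|\le C(\sqrt k+\sqrt{k'})$.} Here $J$ is the all-ones matrix.

\paragraph*{Step 1: the hard family.} Put
\[
b=\min\{D,\lfloor s/12\rfloor\},\qquad k=\min\{s/(12b),\,10^{-4}b\},\qquad p=k/b,\qquad M=\tbinom b2.
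\]
For large $s_0$, the inequality $s\le m^2$ gives
\[
m/13\le b\le m,\qquad k\ge1,\qquad kb\asymp s,\qquad\log(1/p)\gtrsim\log(em^2/s).
\]
Draw $G$ from the Erd\H os--R\'enyi law $\pi$ with these parameters. Call a vertex \emph{heavy} if its degree exceeds $11k$. Delete all edges at heavy vertices. Let $E(G)$ be the set of remaining edges and $A(G)$ its adjacency matrix. Then $|E(G)|\le11kb/2\le12pM$.

By Chebyshev's inequality, a vertex is heavy with probability at most $1/(100k)$. So there are at most $10b/k$ heavy vertices with probability at least $0.999$. Call $G$ \emph{good} if $\|A(G)-p(J-I)\|\le C_0\sqrt k$. By the quoted theorem, $\pi(\text{good})\ge0.99$ for a suitable constant $C_0$.

Chebyshev's inequality also shows that a given edge of $G$ is deleted with conditional probability at most $2/(81k)\le0.03$. Hence
\begin{equation}\label{eq:edges}
\E\big[|E(G)|\,\mathbf1_{\rm good}\big]\ge(0.97-0.12)pM=0.85\,pM.
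\end{equation}

Let $\theta=C_1\eps/\sqrt k$, where $C_1$ is a large constant fixed in Step 2. Choose $\eps_0$ so that $2\theta(C_0\sqrt k+2)\le1$. Define
\[
\rho_G=\frac{I+\theta A(G)}b
\]
on the first $b$ basis vectors. Call $G$ \emph{valid} if $I+2\theta A(G)\succeq0$. Since $J\succeq0$, a good graph has $A(G)\succeq-(C_0\sqrt k+1)I$ and is valid. Its state has at most $b+11kb\le s$ nonzero entries, so $\rho_G\in\XS$.

If $G$ is good and $e\in E(G)$, then $G-e$ has the same heavy vertices as $G$. Thus $A(G-e)=A(G)-X_e$, and $G-e$ is valid.

\paragraph*{Step 2: tomography recovers many edges.} Consider a protocol that learns $\XS$ with $N$ copies. From its output $\hat\rho$, choose a good graph $\hat G$ minimizing $\|\hat\rho-\rho_{\hat G}\|_1$, and set $\hat E=E(\hat G)$. On any input, $|\hat E|\le12pM$.

Suppose $G$ is good and the protocol succeeds on $\rho_G$. Then $\Delta=A(G)-A(\hat G)$ satisfies $\|\Delta\|_1\le2\eps b/\theta$ and $\|\Delta\|\le2C_0\sqrt k$. So
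\[
|E(G)\setminus\hat E|\le\|\Delta\|_F^2\le\|\Delta\|\,\|\Delta\|_1\le4C_0kb/C_1\le0.01\,pM,
\]
once $C_1$ is large. With \eqref{eq:edges}, this gives
\begin{equation}\label{eq:found}
\mathcal V:=\E\big[|E(G)\cap\hat E|\,\mathbf1_{\rm good}\big]\ge\tfrac23(0.85-0.01)pM\ge pM/2.
\end{equation}

\paragraph*{Step 3: part (a).} Let the target be $\rho_G$ when $G$ is good, and $I/b$ otherwise. Its relative entropy to $I/b$ is at most $\log(1+11k\theta^2)\le11k\theta^2$. By Holevo's bound and data processing,
\[
I(G;\hat E)\le11Nk\theta^2=11C_1^2N\eps^2.
\]
Let $\alpha_e=\Pr(e\in\hat E\mid e\in G)$ and $\beta_e=\Pr(e\in\hat E)$. Their averages over the $M$ pairs satisfy $\bar\alpha\ge1/2$, by \eqref{eq:found}, and $\bar\beta\le12p$. Write $\mathrm{kl}$ for binary relative entropy. Independence of the edges and convexity give
\[
I(G;\hat E)\ge\sum_eI(\mathbf1_{e\in G};\mathbf1_{e\in\hat E})\ge p\sum_e\mathrm{kl}(\alpha_e\|\beta_e)\ge pM\Big(\frac12\log\frac1{12p}-\log2\Big).
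\]
As $p\le10^{-4}$, the last expression is at least $\frac14pM\log(1/p)\gtrsim s\log(em^2/s)$. This proves (a).

\paragraph*{Step 4: one additional entry is hard to find.} Fix a valid graph $F$. Let $\mathbb P_F$ be the law of the transcript when the target is $\rho_F$. For a pair $e$, let $\mathbb P_{F,e}$ be the law when the target is $\rho_F+\theta X_e/b$. The channel
\[
\omega\longmapsto\frac\omega2+\frac{\tr\omega}2\cdot\frac{I+2\theta A(F)}b
\]
does not depend on $e$, and it maps $I/b$ and $(I+2\theta X_e)/b$ to these two targets. We absorb this channel, the embedding into $\C^D$, and the noise into the protocol's POVMs. Lemma~\ref{lem:row}, with $2\theta$ in place of $\theta$, then applies to every round.

Suppose the lemma holds with a common value $\Psi$ for all block sizes up to $t$. Let $\chi_l(e)$ be the $\chi^2$-divergence of the conditional law of outcome $l$ under $\mathbb P_{F,e}$ from that under $\mathbb P_F$. It is determined by the history before round $l$. Put $Z_e=\sum_l\chi_l(e)$. Summing \eqref{eq:row} over the $b$ rows and over all rounds shows that, on every transcript,
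\begin{equation}\label{eq:budget}
\sum_eZ_e\le2\theta^2N\Psi.
\end{equation}

For fixed $e$, stop the protocol just before the first round that would make the running sum of $\chi_l(e)$ exceed $0.1$. Under $\mathbb P_F$, the squared likelihood ratio divided by $\prod_l(1+\chi_l(e))$ is a martingale. So the stopped likelihood ratio has second moment at most $e^{0.1}$. The two laws of the stopped transcript are therefore within $\frac12\sqrt{e^{0.1}-1}<0.17$ in total variation.

The event $\{Z_e>0.1\}\cup\{e\in\hat E\}$ is determined by the stopped transcript. Hence
\[
\mathbb P_{F,e}(e\in\hat E)\le\mathbb P_F(e\in\hat E)+\mathbb P_F(Z_e>0.1)+0.17.
\]
Summing over $e$ and using \eqref{eq:budget},
\begin{equation}\label{eq:onebackground}
\sum_e\mathbb P_{F,e}(e\in\hat E)\le12pM+20\theta^2N\Psi+0.17M.
\end{equation}

\paragraph*{Step 5: parts (b) and (c).} Write $\mathcal V$ as a sum over good $G$ and $e\in E(G)$, and substitute $F=G-e$. Then $F$ is valid, $\rho_G=\rho_F+\theta X_e/b$, and $\pi(G)=\frac p{1-p}\pi(F)$. By \eqref{eq:found} and \eqref{eq:onebackground},
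\[
\frac{pM}2\le\frac p{1-p}\sum_{F\text{ valid}}\pi(F)\sum_e\mathbb P_{F,e}(e\in\hat E)\le\frac p{1-p}\big(12pM+20\theta^2N\Psi+0.17M\big).
\]
Since $p\le10^{-4}$, this forces
\begin{equation}\label{eq:final}
N\ge\frac M{100\,\theta^2\Psi}\asymp\frac{b^2k}{\eps^2\Psi}\asymp\frac{sm}{\eps^2\Psi}.
\end{equation}
Taking $\Psi=4$ proves (b).

For (c), first let $t\le b^2$. We have $t(2\theta)^2/b\asymp t\eps^2/s$, $\theta\le C_1\eps$ and $\log b\asymp\log m$. So the two sets of conditions in (c), with small enough constants, imply the second and third conditions of Lemma~\ref{lem:row}, respectively, for all block sizes up to $t$. Inserting these values of $\Psi$ in \eqref{eq:final} proves (c). If $t>b^2$, then $m/\sqrt t\le13$, and (c) follows from (a).

Finally, if $s\ge12D$, then $b=D$ and the noisy version of $\rho_G$ is $(I+\eta\theta A(G))/b$. Steps 1 and 2 are unchanged, and Steps 3--5 apply to the noisy states with $\eta\theta$ in place of $\theta$. This replaces $\eps$ by $\eta\eps$. \qed

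\begin{thebibliography}{99}\small
\bibitem{qin} Z. Qin. A unified framework for sample complexity of structured quantum state tomography under noisy observations. arXiv:2608.05526, 2026.
\bibitem{haah} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu. Sample-optimal tomography of quantum states. \emph{IEEE Trans. Inf. Theory}, 63, 2017.
\bibitem{ow} R. O'Donnell and J. Wright. Efficient quantum tomography. \emph{STOC}, 2016.
\bibitem{chlls} S. Chen, B. Huang, J. Li, A. Liu, and M. Sellke. When does adaptivity help for quantum state learning? \emph{FOCS}, 2023.
\bibitem{cll} S. Chen, J. Li, and A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. arXiv:2402.16353, 2024.
\bibitem{psw} A. Pelecanos, J. Spilecki, and J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. Preprint, 2025.
\bibitem{pstw} A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.
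\bibitem{klmr} U. Keskin, J. Luo, M. Majid, and M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718, 2026.
\bibitem{nz} A. Nayak and X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514, 2026.
\bibitem{sen} A. Sen. Learning sparse quantum states. arXiv:2609.12219, 2026.
\bibitem{ljs} S. Lee, L. Jiang, and K. Sharma. Learning sparse quantum states from single-qubit measurements. arXiv:2609.35648, 2026.
\bibitem{copw} S. Chen, R. O'Donnell, A. Pelecanos, and J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.
\bibitem{hmrrs} S. Hallgren, C. Moore, M. R\"otteler, A. Russell, and P. Sen. Limitations of quantum coset states for graph isomorphism. \emph{J. ACM}, 57, 2010.
\bibitem{cchl} S. Chen, J. Cotler, H.-Y. Huang, and J. Li. Exponential separations between learning with and without quantum memory. \emph{FOCS}, 2021.
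\bibitem{biane} P. Biane. Permutation model for semi-circular systems and quantum random walks. \emph{Pacific J. Math.}, 171, 1995.
\bibitem{yatracos} Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13, 1985.
\bibitem{mlw} H. K. Mishra, L. Lami, and M. M. Wilde. Near-optimal performance of square-root measurement for general score functions and quantum ensembles. Preprint, 2025.
\bibitem{jhl} F. G. Jeronimo, Q. Huang, and L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.
\bibitem{gpstw} S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.
\bibitem{acd} E. Arias-Castro, E. J. Cand\`es, and M. A. Davenport. On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inf. Theory}, 59, 2013.
\bibitem{llv} C. M. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Structures \& Algorithms}, 51, 2017.
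\end{thebibliography}

\end{document}
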